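# Exact Rates of Convergence for Minimum Fisher Information Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the density estimate that minimizes the Fisher information among functions whose Fourier coefficients up to order $n$ match given data within a tolerance $\epsilon$ in $\ell^p$. The true density is strictly positive, periodic and of class $C^k$, $k\ge2$, with zero derivative at the endpoints, and the noise does not exceed the tolerance. For large $n$, small $\epsilon$ and every $1\le p\le\infty$, we determine the exact order of the worst-case uniform error. For $p=\infty$ it is $n^{-k}\log n+\min\{n\epsilon,\epsilon^{(2k-1)/(2k+1)}\}$, which improves Noll's bound $(n^{3-k}\log n+\epsilon)^{1/2}$. For real linear processes with summable coefficients, finite fourth moments and such a spectral density, matching tapered sample covariances gives the minimax uniform rate.

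*AMS subject classification:* 62M15, 41A25
*Keywords and phrases:* Fisher information, moment matching, spectral density estimation, saturation

## 1 Introduction

Many reconstruction problems ask for a function $f\ge0$ on $T=[-\pi,\pi]$, given approximate values $c_0,\dots,c_n$ of its Fourier coefficients
$$\hat f(j)=\frac1{2\pi}\int_Tf(t)e^{-ijt}\,dt .$$
In time series analysis, $f$ is a spectral density and the $c_j$ are sample autocovariances. Since the data do not determine $f$, best entropy methods select a compatible function by minimizing a convex functional. Borwein, Lewis, Limber and Noll [6, 7] developed this method for the Fisher information
$$I(x)=\frac1{2\pi}\int_T\frac{x'(t)^2}{x(t)}\,dt\qquad(0/0=0).$$
Write $A_nx=(\hat x(0),\dots,\hat x(n))$, and let $|\cdot|_p$ be the $\ell^p$ norm. The program is
$$(P_{n,\epsilon,c})\qquad\text{minimize } I(x)\quad\text{subject to } x\ge0 \text{ absolutely continuous on }T,\quad |A_nx-c|_p\le\epsilon .$$
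No periodicity is imposed on $x$.

Convergence rates were obtained by Noll [15, Theorem 3.9] for strictly positive $f\in C^k_{\rm per}$ with $f'(\pm\pi)=0$. For $c=A_nf$ and $k\ge3$, his bound on the error $\|x-f\|_\infty$ of a solution $x$ is $O((n^{2-k}+\epsilon)^{1/2})$. For $|c-A_nf|_\infty\le\epsilon$ and $k\ge4$, it is
$$O\big((n^{3-k}\log n+\epsilon)^{1/2}\big).\tag{1.1}$$
His Theorem 4.1 transfers (1.1) to linear processes, with $n$ and $\epsilon$ fixed as the sample grows. We know of no later improvement of these bounds.

We find the exact order of the error under the same assumptions on $f$, for every integer $k\ge2$. Let $n$ be large and $\epsilon\ge0$ small. Take the worst case over a bounded class of such densities, bounded away from zero, and over all data with $|c-A_nf|_p\le\epsilon$. Theorem 3.6 states that
$$\sup\|x-f\|_\infty\asymp n^{-k}\log n+\min\{\epsilon n^{1-1/p},\epsilon^\alpha\},\tag{1.2}$$
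where
$$\alpha=\begin{cases}(2k-1)/(2k+1),&p=\infty,\\ (2p-1)/(3p-2),&p<\infty,\text{ and } k\ge3\text{ or }p\le2,\\ 3p/(5p-2),&k=2<p<\infty.\end{cases}\tag{1.3}$$
Thus the exponent of $n$ is more than doubled, and that of $\epsilon$ always exceeds $1/2$. The choice of norm matters. For finite $p$ the rate saturates, in that smoothness beyond $C^3$ does not increase $\alpha$. For $p=\infty$, $\alpha$ tends to $1$ as $k$ grows.

We also treat real linear processes with summable coefficients, finite fourth moments and a positive $C^k$ spectral density. Here the number of lags may grow with the sample size $N$. Matching tapered covariances gives the error $O_P((\log N/N)^{k/(2k+1)})$, which is the minimax rate (Theorem 4.2).

Rates for the Boltzmann–Shannon entropy are due to Borwein and Lewis [5] and Barron and Sheu [2]. Ehrlacher and Nenna [11] study moment constraints for the Lieb functional, a many-particle relative of $I$, and obtain rates for ground state energies. The program $(P_{n,\epsilon,c})$ is an instance of the residual method, whose general theory bounds a Bregman distance by $O(\epsilon)$ [8, 12]. Grasmair, Li and Munk [13] combine such bounds with interpolation inequalities for quadratic penalties. We use that approach for finite $p$ in Proposition 3.4, but for $p=\infty$ it stops at the exponent $2/3$. Our dichotomy has known counterparts for quadratic problems: the discrepancy principle in Hilbert space saturates [14], while soft thresholding does not [10]. These arguments rely on diagonalization, which is unavailable for $I$.

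Section 2 collects the consequences of convexity that we need. Section 3 proves (1.2), and also improves the known rate for exact power moments. Section 4 treats time series.

## 2 Duality

We put $\langle g,h\rangle=\frac1{2\pi}\int_Tgh$ and normalize the norms $\|\cdot\|_q$ accordingly. The Sobolev space $H^1=H^1(T)$ carries no boundary conditions. The real trigonometric polynomials of degree at most $n$ form $\mathcal T_n$, and $S_n$ is the Fourier projection onto $\mathcal T_n$.

If $x\ge0$ and $I(x)<\infty$, then $\sqrt x\in H^1$ and $I(x)=4\|(\sqrt x)'\|_2^2$. Hence $x\in H^1$ and
$$\|x\|_\infty\le C(\hat x(0)+I(x)).\tag{2.1}$$
By weak compactness of the square roots of a minimizing sequence, the program has a solution whenever it has a feasible point with finite $I$; see also [6]. Our upper bounds apply to every solution.

The first lemma identifies the Bregman distance of $I$. The same computation underlies [15, Lemmas 3.1 and 3.3].

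**Lemma 2.1** *Let $g=e^q$ with $q\in C^2(T)$ and $q'(\pm\pi)=0$. Put*
$$V_g=-2q''-q'^2,\qquad D_g(x)=\frac1{2\pi}\int_T\frac{(x'-q'x)^2}{x}.$$
*For $x\ge0$ with $I(x)<\infty$,*
$$I(x)=\langle V_g,x\rangle+D_g(x).\tag{2.2}$$
*If $|q|,|q'|\le B$ and $u=x-g$, then, with $C$ depending only on $B$,*
$$D_g(x)\le C\|u\|_{H^1}^2\quad\text{if }x\ge1/B,\tag{2.3}$$
$$\|u\|_{H^1}^2\le C\big(D_g(x)+|\hat u(0)|^2\big)\quad\text{if }x\le B.\tag{2.4}$$

**Proof.** Expanding the square and integrating $x'q'$ by parts gives (2.2). Next,
$$x'-q'x=u'-q'u=g\,(u/g)'.$$
This gives (2.3), and also $\|(u/g)'\|_2^2\le CD_g(x)$ when $x\le B$. The function $u/g$ takes the value $\hat u(0)/\hat g(0)$ somewhere, so (2.4) follows. □

The second lemma supplies explicit solutions. Let $p'$ be the exponent conjugate to $p$.

**Lemma 2.2** *Let $Q$ be a nonconstant even trigonometric polynomial of degree at most $n/2$. Put $x=e^Q$ and write $V_x=\sum_{j=0}^n\lambda_j\cos jt$. Let $\xi\in\mathbb R^{n+1}$ satisfy $|\xi|_p=1$ and $\lambda\cdot\xi=|\lambda|_{p'}$. Then $x$ is the unique solution of $(P_{n,\epsilon,c})$ for $c=A_nx+\epsilon\xi$.*

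**Proof.** The function $x$ is feasible, and every feasible $z$ satisfies
$$\langle V_x,z\rangle=\lambda\cdot\operatorname{Re}A_nz\ge\lambda\cdot c-\epsilon|\lambda|_{p'}=\langle V_x,x\rangle=I(x).$$
By (2.2), $I(z)\ge I(x)+D_x(z)$. So $x$ is optimal and any other solution is a multiple of $x$. Since $I$ is positively homogeneous and $I(x)>0$, that multiple is $x$. □

For $1<p<\infty$ the vector $\xi$ is
$$\xi_j=\operatorname{sgn}\lambda_j\,\big(|\lambda_j|/|\lambda|_{p'}\big)^{p'-1},\tag{2.5}$$
and for $p=\infty$ we take $\xi_j=\operatorname{sgn}\lambda_j$.

### Notation

Fix an integer $k\ge2$, a number $R\ge2$ and $p\in[1,\infty]$. With $\|f\|_{C^k}=\max_{r\le k}\|f^{(r)}\|_\infty$, let
$$\mathcal F=\{f\in C^k_{\rm per}:\ f\ge1/R,\ \|f\|_{C^k}\le R,\ f'(\pm\pi)=0\}.$$
This class contains every even periodic $f$ with $\|f-1\|_{C^k}\le1/2$. Define
$$E(n,\epsilon)=\sup\{\|x-f\|_\infty:\ f\in\mathcal F,\ |c-A_nf|_p\le\epsilon,\ x\text{ solves }(P_{n,\epsilon,c})\}.$$
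Unless stated otherwise, the positive constants $C,n_0,\epsilon_0$ and those implicit in $\asymp$ depend only on $k,R,p$. Put $\beta=1-1/p$ and
$$\mu=\begin{cases}k+\frac12,&p=\infty,\\ \min\{1+2\beta,\ k-\frac12+\beta\},&p<\infty,\end{cases}\qquad M=\epsilon^{-1/\mu},$$
with $M=\infty$ if $\epsilon=0$. Then
$$1+\beta\le\mu\le k-\tfrac12+\beta,\qquad\alpha=1-\beta/\mu .\tag{2.6}$$
In particular, $\epsilon M^\beta=\epsilon^\alpha$ for $\epsilon>0$.

We use the following classical facts [9, 19].

- Bernstein's inequality: $\|\varphi'\|_\infty\le n\|\varphi\|_\infty$ for $\varphi\in\mathcal T_n$.
- The partial sums of $\sum j^{-1}\sin jt$ are uniformly bounded.
- For $f\in\mathcal F$ and $n\ge 2$, $\|f-S_nf\|_\infty\le Cn^{-k}\log n$.
- For even $n$, let $w_j=\min\{1,2-2|j|/n\}$. The de la Vallée Poussin mean $W_ny=\sum_{|j|\le n}w_j\hat y(j)e^{ijt}$ satisfies $\|y-W_ny\|_\infty\le C_rn^{-r}\|y^{(r)}\|_\infty$ for $y\in C^r_{\rm per}$.

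## 3 Convergence Rates

A solution need not take the same value at $\pi$ and $-\pi$, so we must keep track of its jump. For $u\in H^1$ and $m\ge1$, put
$$J(u)=\frac{u(\pi)-u(-\pi)}{2\pi},\qquad\sigma_m(u)=\sum_{|j|\le m}|\hat u(j)|,\qquad G_m(t)=t+2\sum_{j=1}^m\frac{(-1)^j}{j}\sin jt .$$
Thus $G_m$ is the remainder of the Fourier series of the function $t$. It satisfies $\|G_m\|_\infty\le C$ and $\|G_m\|_2\le Cm^{-1/2}$.

**Lemma 3.1** *For $u\in H^1$ and $t\in T$,*
$$(u-S_mu)(t)=J(u)G_m(t)+\sum_{|j|>m}\frac{\widehat{u'}(j)}{ij}e^{ijt}.\tag{3.1}$$
*Moreover,*
$$\|u-S_mu\|_\infty+m^{1/2}\|u-S_mu\|_2\le C\big(\sigma_m(u)+m^{-1/2}\|u'\|_2\big).\tag{3.2}$$

**Proof.** Expanding the periodic function $u(t)-J(u)t$ gives (3.1). Integration by parts gives
$$\widehat{u'}(j)=ij\,\hat u(j)+(-1)^jJ(u).\tag{3.3}$$
Hence $|J(u)|\le j|\hat u(j)|+|\widehat{u'}(j)|$ for $j\ge1$. Averaging over $1\le j\le m$, we get $|J(u)|\le\sigma_m(u)+m^{-1/2}\|u'\|_2$. The series in (3.1) has uniform norm at most $Cm^{-1/2}\|u'\|_2$ and $L^2$ norm at most $m^{-1}\|u'\|_2$. □

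As in [15, Lemma 3.7], we approximate $f$ by the exponential of a polynomial. We also need the Fourier tail of the approximation to be small.

**Lemma 3.2** *For $f\in\mathcal F$ and $n\ge4$, there is a trigonometric polynomial $Q$ of degree at most $n/2$, with $Q'(\pm\pi)=0$ and $|Q|,|Q'|\le C$, such that $g=e^Q$ satisfies*
$$\|g-f\|_\infty+\|g-S_ng\|_\infty\le Cn^{-k}.$$

**Proof.** Let $\nu=2\lfloor n/4\rfloor$ and $Q_0=W_\nu\log f$. Since $W_\nu$ commutes with differentiation and $f'(\pi)=0$, we have $|Q_0'(\pi)|\le Cn^{1-k}$. Put
$$Q(t)=Q_0(t)-\nu^{-1}Q_0'(\pi)\sin\nu(t-\pi).$$
Then $Q'(\pm\pi)=0$, $|Q'|\le C$ and $\|Q-\log f\|_\infty\le Cn^{-k}$. This bounds $g-f$.

In the decomposition $g'=Q'W_\nu f+Q'(g-W_\nu f)$, the first term lies in $\mathcal T_n$. Hence $\|g'-S_ng'\|_2\le Cn^{-k}$. Now apply (3.1), with $J(g)=0$, and the Cauchy–Schwarz inequality. □

The next result is the central step. It shows that the Fisher estimate has the same order of uniform error as the polynomial formed from the coefficients it matches. The proof tests the Euler equation against a Green's function with frozen coefficient, a device familiar from maximum norm estimates for finite elements (cf. [16]).

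**Proposition 3.3** *Fix $K\ge1$, and allow the constants to depend on $K$. Let $f\in\mathcal F$, $n\ge n_0$, and let $\varphi\in\mathcal T_n$ satisfy $\|\varphi-f\|_\infty\le K/n$. Then $(P_{n,0,A_n\varphi})$ has a solution, and every solution $x$ satisfies*
$$\|x-f\|_\infty+n^{-k}\asymp\|\varphi-f\|_\infty+n^{-k}.$$

**Proof.** Take $g=e^Q$ from Lemma 3.2, so that $V_g\in\mathcal T_n$. Put $d=\varphi-S_ng$ and $a=\|d\|_2$. Then
$$a\le\|d\|_\infty\le C/n,\qquad \|d\|_{H^1}\le2na\le C.$$
For large $n$, the function $z=g+d$ satisfies $z\ge1/(2R)$, $S_nz=\varphi$ and $I(z)\le C$. So a solution $x$ exists, and $\|x\|_\infty\le C$ by (2.1).

Put $v=x-g$, so that $S_nv=d$. By Lemma 3.2, it suffices to prove $\|v\|_\infty\asymp\|d\|_\infty$.

*Step 1: energy bounds.* Since $\langle V_g,x-z\rangle=0$, (2.2) and (2.3) give $D_g(x)\le D_g(z)\le Cn^2a^2$. Also $|\hat v(0)|\le a$, so (2.4) gives $\|v\|_{H^1}\le Cna$. Applying (3.2) to $v-d$, for which $\sigma_n$ vanishes, we obtain
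$$\|v\|_2\le Ca,\qquad\|v\|_\infty\le\|d\|_\infty+Cn^{1/2}a\le Cn^{-1/2}.$$
Thus $x\ge1/(2R)$ for large $n$. The function
$$\omega=(x'-Q'x)/x=(v'-Q'v)/x$$
therefore satisfies $\|\omega\|_2\le Cna\le C$.

*Step 2: localized test functions.* Let $h\in H^1$ with $S_nh=0$. Then $x+\theta h$ is feasible for small $|\theta|$, and $D_g(x+\theta h)$ is minimal at $\theta=0$. Differentiation gives
$$2\langle\omega,h'\rangle=\langle\omega^2+2Q'\omega,h\rangle.\tag{3.4}$$
Fix $\tau\in T$, and let $\rho(t)$ be the distance from $t-\tau$ to $2\pi\mathbb Z$. Suppose in addition that
$$\|h\|_\infty\le C/n,\qquad|h'|\le C\min\{1,(n\rho)^{-1}\}.\tag{3.5}$$
Then (3.4) gives $|\langle\omega,h'\rangle|\le Ca$. Now write
$$v'=g(\tau)\omega+(g-g(\tau))\omega+v\omega+Q'v .$$
Since $g$ is periodic with bounded derivative, $|g-g(\tau)|\le C\rho$. It follows that
$$|\langle v',h'\rangle|\le C\big(a+n^{-1}\|\omega\|_2+\|v\|_2\|\omega\|_2+\|v\|_2\big)\le Ca.\tag{3.6}$$

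*Step 3: two choices of $h$.* First take $h(t)=\sum_{|j|>n}j^{-2}e^{ij(t-\tau)}$. Its derivative $-2\sum_{j>n}j^{-1}\sin j(t-\tau)$ is uniformly bounded, and is $O((n\rho)^{-1})$ by Abel summation. So (3.5) holds. By Parseval's identity, $\langle v',h'\rangle$ is the series in (3.1) for $u=v$, $m=n$, $t=\tau$. As $\tau$ is arbitrary, (3.6) yields
$$\|v-d-J(v)G_n\|_\infty\le Ca.\tag{3.7}$$

Next take $h=G_n/(2n+1)$ and $\tau=\pi$. Here $G_n'=\sum_{|j|\le n}(-1)^je^{ijt}$ is the Dirichlet kernel centred at $\pi$, so (3.5) holds again. By (3.3), $\langle v',G_n'\rangle=d'(\pi)+(2n+1)J(v)$. Hence (3.6) and Bernstein's inequality give $|J(v)|\le C\|d\|_\infty$. With (3.7), this proves $\|v\|_\infty\le C\|d\|_\infty$.

Conversely, $|J(v)|\le\|v\|_\infty$ and $a\le\|v\|_2\le\|v\|_\infty$. So (3.7) also gives $\|d\|_\infty\le C\|v\|_\infty$. □

This proposition will cover $n\le M$. For larger $n$, we show that further noisy coefficients do no harm.

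**Proposition 3.4** *If $0<\epsilon\le\epsilon_0$ and $n>M$, then $E(n,\epsilon)\le C\epsilon^\alpha$.*

**Proof.** Let $f,c,x$ be as in the definition of $E$. Put
$$u=x-f,\qquad V=V_f,\qquad m=\lfloor M\rfloor,\qquad\eta=\epsilon m^{\beta+1/2}.$$
Since $f$ is feasible, $I(x)\le I(f)$ and $|A_nu|_p\le2\epsilon$. Thus $\|x\|_\infty\le C$ by (2.1), and $\sigma_m(u)\le C\epsilon m^\beta$ by Hölder's inequality. By (2.6), $m^{1-k}\le C\eta$.

The function $V$ is bounded in $C^{k-2}_{\rm per}$, so $\|V-S_mV\|_2\le Cm^{2-k}$. Together with (3.2), this gives
$$|\langle V,u-S_mu\rangle|\le Cm^{1-k}(\eta+\|u'\|_2)\le C\eta(\eta+\|u'\|_2).\tag{3.8}$$
We claim that
$$D_f(x)\le C\eta^2+|\langle V,u-S_mu\rangle|.\tag{3.9}$$

Suppose first that $p<\infty$. From $I(x)\le I(f)$ and (2.2) we get $D_f(x)\le-\langle V,u\rangle$. Also $|\langle V,S_mu\rangle|\le4\epsilon|A_mV|_{p'}$. There are two cases.

- If $k\ge3$ or $p\le2$, then $|A_mV|_{p'}\le C$, because $\hat V$ is bounded in $\ell^1$ or in $\ell^2$, respectively. Here $\mu=1+2\beta$, so $\epsilon\asymp\eta^2$.
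- If $k=2<p$, then $|A_mV|_{p'}\le Cm^{\beta-1/2}$, and $\epsilon m^{\beta-1/2}=\eta/m\le C\eta^2$.

In both cases (3.9) follows.

For $p=\infty$, we compare $x$ with $z=f+S_mu$ instead of $f$. Each Fourier coefficient of $z$ is the corresponding coefficient of either $x$ or $f$, so $|A_nz-c|_\infty\le\epsilon$. Since $\|S_mu\|_\infty\le C\epsilon^\alpha$, we have $z\ge1/(2R)$ for small $\epsilon$. So $z$ is feasible, and (2.2) gives
$$D_f(x)\le D_f(z)-\langle V,u-S_mu\rangle.$$
By (2.3), $D_f(z)\le C\epsilon^2m^3=C\eta^2$. This proves (3.9).

Combining (2.4), (3.8), (3.9) and $|\hat u(0)|\le2\eta$, we find $\|u\|_{H^1}^2\le C\eta(\eta+\|u\|_{H^1})$. Hence $\|u\|_{H^1}\le C\eta$. Finally, (3.2) gives $\|u\|_\infty\le C\epsilon m^\beta\le C\epsilon^\alpha$. □

We now construct densities and data for which the noise has the largest possible effect.

**Proposition 3.5** *If $n\ge n_0$ and $0<\epsilon\le\epsilon_0$, then $E(n,\epsilon)\ge C^{-1}\epsilon\min\{n,M\}^\beta$.*

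**Proof.** In each case we choose $x=e^Q$, take $\lambda,\xi,c$ from Lemma 2.2, and find $f\in\mathcal F$ far from $x$ with $|A_nf-c|_p\le\epsilon$.

Fix $\kappa>0$ so small that $f_0=e^{\kappa\cos t}$ satisfies $\|f_0-1\|_{C^k}\le1/4$. Put
$$\nu=\lfloor\min\{n,M\}/4\rfloor\ge1,\qquad\Phi(t)=\sum_{j=\nu+1}^{2\nu}\cos jt,\qquad b=\theta\epsilon\nu^{-1/p}.$$
Here $\theta\in(0,1)$ will be a small constant, and the constants $C$ in the constructions do not depend on it. Since $\epsilon\nu^\mu\le1$, we have $b\nu=\theta\epsilon\nu^\beta\le\theta$. It suffices to produce an error of at least $b\nu/2$.

*Case 1: $p=1$.* Take $x=f_0$. Since $V_x\in\mathcal T_2$, we may take for $\xi$ a signed coordinate vector with index at most $2$. Let $h\in\mathcal T_2$ be the even polynomial with $A_nh=\epsilon\xi$. Then $f=x+h$ lies in $\mathcal F$ for small $\epsilon$. Moreover, $A_nf=c$ and $\|x-f\|_\infty\ge\epsilon$.

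*Case 2: $1<p<\infty$ and $\mu=1+2\beta$.* Take $Q=\kappa\cos t+b\Phi$. Then $|\lambda_0|=\|Q'\|_2^2\ge\kappa^2/2$. Estimating the coefficients of $Q''$ in $\ell^{p'}$ and those of $Q'^2$ in $\ell^1$, we get
$$|\lambda|_{p'}\le C\big(1+b\nu^{2+\beta}+(1+b\nu^2)^2\big)\le C,$$
because $b\nu^{2+\beta}=\theta\epsilon\nu^\mu\le1$. By (2.5), $|\xi_0|\ge1/C$. Since $p$ is finite, it follows that
$$|(\xi_1,\dots,\xi_n)|_p\le1-\chi$$
for some $\chi\in(0,1)$ independent of $\theta,n,\epsilon$.

Expand $x-f_0=f_0(e^{b\Phi}-1)$ in powers of $b\Phi$. Young's convolution inequality gives
$$|A_n(x-f_0)|_p\le|\hat f_0|_1\,b|\hat\Phi|_p\,e^{b\nu}\le C\theta\epsilon.$$
Choose $\theta$ so that this is at most $\chi\epsilon$. Let $f=f_0+y$, where the constant $y$ is fixed by $\hat f(0)=c_0$. Then $|y|\le2\epsilon$, so $f\in\mathcal F$ for small $\epsilon$. Also
$$|A_nf-c|_p\le\chi\epsilon+(1-\chi)\epsilon=\epsilon.$$
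The function $x-f_0$ vanishes at a zero of $\Phi$ and is at least $b\nu$ at $t=0$. Therefore $\|x-f\|_\infty\ge b\nu/2$.

*Case 3: $p>1$ and $\mu=k-\frac12+\beta$.* By the Rudin–Shapiro theorem [17], there are signs $\delta_j=\pm1$ such that
$$\Delta(t)=\sum_{j=\nu+1}^{2\nu}\delta_j\cos jt\quad\text{satisfies}\quad\|\Delta\|_\infty\le C\nu^{1/2}.$$
Reversing all signs if necessary, we may assume $\Delta(0)\ge0$. Put
$$Q=b(2\Delta-\Phi),\qquad h=b(2\Delta+\Phi),\qquad f=x+h=1+4b\Delta+\sum_{r\ge2}\frac{Q^r}{r!}.$$
Then $f(0)-x(0)\ge b\nu$. Since $b\nu^{k+1/2}=\theta\epsilon\nu^\mu\le\theta$, Bernstein's inequality gives
$$\|f-1\|_{C^k}\le Cb\nu^{k+1/2}+\sum_{r\ge2}\frac{(2r\nu)^k(3b\nu)^r}{r!}\le C\theta+C\theta^2\nu^{1-k}.$$
So $f\in\mathcal F$ for small $\theta$.

It remains to check the data constraint. For $\nu<j\le2\nu$, the cosine coefficients of $-2Q''$ are $2j^2b(2\delta_j-1)$, and the others vanish. Those of $Q'^2$ are bounded in modulus by $2\|Q'\|_2^2\le Cb^2\nu^3\le C\theta b\nu^2$. For small $\theta$ we therefore have
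$$|\lambda_j|\le Cb\nu^2\ \ (j\le4\nu),\qquad\lambda_j=0\ \ (j>4\nu),\qquad\delta_j\lambda_j\ge b\nu^2\ \ (\nu<j\le2\nu).$$
Consequently $\delta_j\xi_j\ge C^{-1}\nu^{-1/p}$ for $\nu<j\le2\nu$, also when $p=\infty$. For these $j$,
$$0\le\delta_j\hat h(j)=\tfrac b2(2+\delta_j)\le\tfrac32\theta\epsilon\nu^{-1/p}.$$
For small $\theta$, then, $\hat h(j)$ lies between $0$ and $\epsilon\xi_j$ for every $0\le j\le n$. Hence $|A_nf-c|_p=|A_nh-\epsilon\xi|_p\le\epsilon$. □

We can now prove the main result.

**Theorem 3.6** *Let $k\ge2$ be an integer, $R\ge2$ and $1\le p\le\infty$, and let $\alpha$ be given by (1.3). For all $n\ge n_0$ and $0\le\epsilon\le\epsilon_0$, the worst-case error over $f\in\mathcal F$ and $|c-A_nf|_p\le\epsilon$ satisfies*
$$E(n,\epsilon)\asymp n^{-k}\log n+\min\{\epsilon n^{1-1/p},\epsilon^\alpha\}.$$
*In particular, $E(n,0)\asymp n^{-k}\log n$.*

**Proof.** Suppose $n>M$. The minimum equals $\epsilon^\alpha$, and $n^{-k}\log n\le CM^{1/2-k}\le C\epsilon^\alpha$ by (2.6). So Propositions 3.4 and 3.5 give the assertion.

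Suppose $n\le M$. The minimum equals $\epsilon n^\beta$, which is at most $1/n$ by (2.6). Let $f,c,x$ be as in the definition of $E$, and put $\varphi=S_nx$. Then $x$ also solves $(P_{n,0,A_n\varphi})$, and
$$\|\varphi-S_nf\|_\infty\le\sigma_n(x-f)\le C\epsilon n^\beta.\tag{3.10}$$
Thus $\|\varphi-f\|_\infty\le C(n^{-k}\log n+\epsilon n^\beta)\le C/n$, and Proposition 3.3 gives the upper bound.

For the lower bound, we use Fejér's classical example
$$f(t)=1+\theta n^{-k}\sum_{j=1}^n\frac{\cos(n+j)t-\cos(n-j)t}{j}=1-2\theta n^{-k}\sin nt\sum_{j=1}^n\frac{\sin jt}{j},$$
with $c=A_nf$. By Bernstein's inequality, $f\in\mathcal F$ for a small fixed $\theta>0$. Also $(f-S_nf)(0)\ge\theta n^{-k}\log n$. By (3.10) and Proposition 3.3,
$$\theta n^{-k}\log n\le C\big(E(n,\epsilon)+n^{-k}+\epsilon n^\beta\big).$$
Proposition 3.5 gives $\epsilon n^\beta\le CE(n,\epsilon)$, and the term $Cn^{-k}$ is absorbed on the left for large $n$. Hence both $n^{-k}\log n$ and $\epsilon n^\beta$ are at most $CE(n,\epsilon)$. □

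If $k$ is known, tapering the data makes the Fisher estimate optimal among all methods.

**Corollary 3.7** *Let $0<\epsilon\le\epsilon_0$ and $n=2\lceil\epsilon^{-1/(k+\beta)}\rceil$. Let $f\in\mathcal F$ and $|c-A_nf|_p\le\epsilon$, and put $\tilde c_j=w_jc_j$. Then $(P_{n,0,\tilde c})$ has a solution, and every solution satisfies*
$$\|x-f\|_\infty\le C\epsilon^{k/(k+\beta)}.$$
*No method has a worst-case error of smaller order on $\mathcal F$ at noise level $\epsilon$, however many coefficients it uses.*

**Proof.** The polynomial $\varphi\in\mathcal T_n$ with $A_n\varphi=\tilde c$ satisfies
$$\|\varphi-f\|_\infty\le\|W_nf-f\|_\infty+C\epsilon n^\beta\le Cn^{-k}.$$
So Proposition 3.3 applies.

For the last assertion, take $\nu=\lfloor\epsilon^{-1/(k+\beta)}\rfloor$ in the definition of $\Phi$. For small fixed $\theta$, both functions $1\pm\theta\epsilon\nu^{-1/p}\Phi$ belong to $\mathcal F$. Both are compatible with the data $(1,0,0,\dots)$, and their distance is $2\theta\epsilon\nu^\beta\asymp\epsilon^{k/(k+\beta)}$. □

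For exact power moments, [15, Theorem 3.11(1)] gives the rate $O(n^{1-k/2})$. A short argument improves this as well. We do not claim that the new rate is sharp.

**Theorem 3.8** *Let $f\in C^k(T)$, $k\ge2$, be strictly positive with $f'(\pm\pi)=0$. Let $x_n$ minimize $I$ subject to $\int_Tt^jx=\int_Tt^jf$ for $0\le j\le n$. Then $\|x_n-f\|_\infty=O(n^{1/2-k})$.*

**Proof.** The constants here depend on $f$. By Jackson's theorem in $L^2$ [9], the distance from $y\in H^r$ to the algebraic polynomials of degree at most $n$ is at most $Cn^{-r}\|y\|_{H^r}$. The function $u=x_n-f$ is orthogonal to these polynomials, so
$$\|u\|_2\le Cn^{-1}\|u\|_{H^1},\qquad|\langle V_f,u\rangle|\le Cn^{2-k}\|u\|_2.$$
Since $I(x_n)\le I(f)$, (2.1), (2.2) and (2.4) give $\|u\|_{H^1}^2\le C|\langle V_f,u\rangle|$. Hence $\|u\|_{H^1}\le Cn^{1-k}$ and $\|u\|_2\le Cn^{-k}$. Now use $\|u\|_\infty^2\le C\|u\|_2\|u\|_{H^1}$. □

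**Remark.** The densities in Cases 1 and 2 of Proposition 3.5 differ from $e^{\kappa\cos t}$ by an element of $\mathcal T_2$ of size $O(\epsilon)$. Thus, for finite $p$, even analyticity does not improve the worst-case exponent $(2p-1)/(3p-2)$. For the Euclidean tolerance this exponent is $3/4$, which the coordinatewise tolerance exceeds as soon as $k\ge4$.

## 4 Stochastic Convergence Results

Consider a real linear process
$$X_s=\sum_{a\in\mathbb Z}\psi_aZ_{s-a},\qquad\sum_a|\psi_a|<\infty,\tag{4.1}$$
where the $Z_s$ are independent and identically distributed with $\mathbb EZ_s=0$, $\mathbb EZ_s^2=1$ and $\mathbb EZ_s^4<\infty$. This is the fourth-moment setting of [15, Theorem 4.1]. We do not treat the alternative hypothesis offered there.

Let $\gamma$ be the autocovariance function, and normalize the spectral density as $f(t)=\sum_j\gamma(j)e^{ijt}$. We assume that $f$ is strictly positive and belongs to $C^k_{\rm per}$, $k\ge2$. Being even, $f$ lies in $\mathcal F$ for some $R$. Constants may now depend also on bounds for $\sum|\psi_a|$ and $\mathbb EZ_s^4$. The sample autocovariances of $X_1,\dots,X_N$ are
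$$\gamma_N(j)=\gamma_N(-j)=\frac1N\sum_{s=1}^{N-j}(X_{s+j}-\bar X)(X_s-\bar X),\qquad0\le j<N,$$
where $\bar X$ is the sample mean.

Estimates of the following kind are classical under somewhat stronger hypotheses [1, 18]. We include a proof under the present ones.

**Lemma 4.1** *For $N\ge2$,*
$$\mathbb E\max_{0\le j<N}|\gamma_N(j)-\gamma(j)|\le C(\log N/N)^{1/2}.\tag{4.2}$$
*For $2\le n\le N^{1/2}$ and weights $v_j=v_{-j}\in[0,1]$,*
$$\mathbb E\Big\|\sum_{|j|\le n}v_j(\gamma_N(j)-\gamma(j))e^{ijt}\Big\|_\infty\le C(n\log n/N)^{1/2}.\tag{4.3}$$

**Proof.** *A maximal inequality.* Let $Y$ be the terminal value of a square integrable martingale starting at $0$. Let $U$ be the sum of its quadratic variation and its predictable quadratic variation. Bercu and Touati [4, Theorem 2.1] proved that
$$\mathbb P(|Y|\ge y,\ U\le u)\le2e^{-y^2/(2u)}\qquad(y,u>0).$$
For $L\ge2$ such martingales, put $B=\mathbb E\max_rU_r$. Take $y=\theta(B\log L)^{1/2}$ and $u=\theta^{3/2}B$. A union bound and Markov's inequality give
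$$\mathbb P\big(\max_r|Y_r|\ge y\big)\le2L^{1-\sqrt\theta/2}+\theta^{-3/2}.$$
Integrating over $\theta\ge4$, we obtain
$$\mathbb E\max_r|Y_r|\le C(B\log L)^{1/2}.\tag{4.4}$$

*Reduction to the innovations.* Let $S^*=\max_{r\le N}|X_1+\dots+X_r|$. The inequalities of Minkowski and Doob give $\mathbb E(S^*)^2\le CN$. Omitting $\bar X$ changes each $\gamma_N(j)$ by at most $4(S^*/N)^2$. The resulting estimate has bias of modulus $j|\gamma(j)|/N\le C/N$. These terms contribute at most $C/N$ to (4.2) and $Cn/N$ to (4.3).

Now insert (4.1), and use stationarity and $\sum_{a,b}|\psi_a\psi_b|<\infty$. It suffices to prove both bounds, uniformly in $l\in\mathbb Z$, with $\gamma_N(j)-\gamma(j)$ replaced by $\zeta_{|j|}/N$, where
$$\zeta_j=\sum_{s=1}^{N-j}\big(Z_{s+j-l}Z_s-\mathbf 1_{\{j=l\}}\big).$$
The term $j=l$, if present, satisfies $\mathbb E|\zeta_l|\le CN^{1/2}$ and may be set aside.

*Proof of (4.2).* For $j\ne l$, order the products in $\zeta_j$ by their larger index. This gives a martingale with
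$$U\le\sum_{s=1}^{N-j}(Z_{s+j-l}^2+1)(Z_s^2+1)\le\sum_{s=1}^N(Z_s^4+Z_{s-l}^4+2).$$
The last sum does not depend on $j$ and has expectation at most $CN$. So (4.4) gives (4.2).

*Proof of (4.3).* By Bernstein's inequality, the uniform norm on $\mathcal T_n$ is at most twice the maximum modulus over $8n$ equidistant points. At each such point, split the sum over $0\le j\le n$ into the parts $j<l$ and $j>l$.

Each part is a martingale $\sum_sZ_s\Lambda_s$, with $s$ running over $N$ consecutive integers. Here $\Lambda_s$ is a linear combination of the $Z_{s-r}$, $r\in\Gamma$, with coefficients bounded by $2$, and $\Gamma$ is an interval of at most $n+1$ positive integers. Thus
$$U=\sum_s(Z_s^2+1)\Lambda_s^2,\qquad\mathbb E\Lambda_s^2\le Cn,\qquad\mathbb E\Lambda_s^4\le Cn^2.$$
The summands of $U$ with indices $s,s'$ are independent unless $s-s'$ lies in $\Gamma\cup(-\Gamma)\cup(\Gamma-\Gamma)$, a set of at most $Cn$ integers. Hence $\mathbb EU\le CNn$ and $\operatorname{Var}U\le CNn^3$. There are at most $16n$ martingales, so
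$$\mathbb E\max U\le CNn+C(Nn^4)^{1/2}\le CNn.$$
Now (4.4) gives (4.3). □

**Theorem 4.2** *Let $(X_s)$ be the real linear process (4.1), with finite fourth moments and a strictly positive spectral density $f\in C^k_{\rm per}$, $k\ge2$. Let $x$ denote any solution of $(P_{n,\epsilon,c})$.*

*(a) Let $p=\infty$, $c_j=\gamma_N(j)$, $n_0\le n<N$ and $0<\epsilon\le\epsilon_0$. With probability at least $1-C\epsilon^{-1}(\log N/N)^{1/2}$, a solution exists and*
$$\|x-f\|_\infty\le C\big(n^{-k}\log n+\min\{n\epsilon,\epsilon^{(2k-1)/(2k+1)}\}\big).$$

*(b) Let $\epsilon=0$, $c_j=\gamma_N(j)$, $n\to\infty$ and $n^3\log n/N\to0$. A solution exists with probability tending to one, and*
$$\|x-f\|_\infty=O_P\big(n^{-k}\log n+(n\log n/N)^{1/2}\big).$$

*(c) Let $\epsilon=0$ and $c_j=w_j\gamma_N(j)$, with $n$ even and $n\asymp(N/\log N)^{1/(2k+1)}$. A solution exists with probability tending to one, and*
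$$\|x-f\|_\infty=O_P\big((\log N/N)^{k/(2k+1)}\big).$$

**Proof.** By (4.2) and Markov's inequality, the event $|c-A_nf|_\infty\le\epsilon$ has at least the probability stated in (a). On this event Theorem 3.6 applies.

For (b) and (c), let $\varphi\in\mathcal T_n$ satisfy $A_n\varphi=c$. In case (b), (4.3) gives
$$\mathbb E\|\varphi-f\|_\infty\le C\big(n^{-k}\log n+(n\log n/N)^{1/2}\big).$$
In case (c), $W_nf$ takes the place of $S_nf$, so the same bound holds with $n^{-k}$ in place of $n^{-k}\log n$. In both cases the bound is $o(1/n)$. Hence Proposition 3.3 applies, with $K=1$, on an event of probability tending to one. Markov's inequality then gives the stated rates. □

**Remark.** The rate in (c) is the known minimax rate (cf. [3]). The usual lower bound argument applies to our class, as follows.

Take a smooth $\phi\ge0$ supported in $(0,1)$ with maximum $1$, and an integer $\nu\asymp(N/\log N)^{1/(2k+1)}$. Put
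$$f_r(t)=1+\theta\nu^{-k}\phi(\nu|t|-r),\qquad 1\le r\le\nu.$$
For small $\theta$, these functions lie in $\mathcal F$ and are at mutual distance $\theta\nu^{-k}$. The corresponding Gaussian processes have the form (4.1), where the $\psi_a$ are the Fourier coefficients of $\sqrt{f_r}$.

The covariance matrix of $N$ observations is $\mathrm{Id}+B_r$, with $B_r$ positive semidefinite. The Kullback–Leibler divergence from white noise is therefore at most
$$\tfrac14\operatorname{tr}B_r^2\le\tfrac14N\|f_r-1\|_2^2\le C\theta^2\log\nu.$$
For small fixed $\theta$, Fano's inequality shows that every estimator has error at least $\theta\nu^{-k}/2$ at some $f_r$, with probability bounded away from zero.

## Conclusion

For strictly positive periodic $C^k$ densities with zero derivative at the endpoints, Theorem 3.6 gives the exact order of the worst-case uniform error of Fisher moment matching, for every $\ell^p$ tolerance that covers the noise. With exact data, this order is that of the Fourier partial sums. With noisy data, only the coordinatewise tolerance continues to benefit from additional smoothness. With tapered data and a suitable number of coefficients, the estimate attains the optimal rate, both for bounded noise and for the linear processes of Section 4.

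## References

[1] H.-Z. An, Z.-G. Chen, E.J. Hannan, Autocorrelation, autoregression and autoregressive approximation, Ann. Statist. 10, 1982, 926–936.

[2] A.R. Barron, C.-H. Sheu, Approximation of density functions by sequences of exponential families, Ann. Statist. 19, 1991, 1347–1369.

[3] R. Bentkus, Rate of uniform convergence of statistical estimators of spectral density in spaces of differentiable functions, Lithuanian Math. J. 25, 1985.

[4] B. Bercu, A. Touati, Exponential inequalities for self-normalized martingales with applications, Ann. Appl. Probab. 18, 2008, 1848–1869.

[5] J.M. Borwein, A.S. Lewis, Convergence of best entropy estimates, SIAM J. Optim. 1, 1991, 191–205.

[6] J.M. Borwein, A.S. Lewis, D. Noll, Maximum entropy reconstruction using derivative information, part 1: Fisher information and convex duality, Math. Oper. Res. 21, 1996, 442–468.

[7] J.M. Borwein, A.S. Lewis, M.N. Limber, D. Noll, Maximum entropy reconstruction using derivative information, part 2: computational results, Numer. Math. 69, 1995, 243–256.

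[8] M. Burger, S. Osher, Convergence rates of convex variational regularization, Inverse Problems 20, 2004, 1411–1421.

[9] R.A. DeVore, G.G. Lorentz, Constructive Approximation, Springer, 1993.

[10] D.L. Donoho, De-noising by soft-thresholding, IEEE Trans. Inform. Theory 41, 1995, 613–627.

[11] V. Ehrlacher, L. Nenna, A sparse approximation of the Lieb functional with moment constraints, arXiv:2306.00806.

[12] M. Grasmair, M. Haltmeier, O. Scherzer, The residual method for regularizing ill-posed problems, Appl. Math. Comput. 218, 2011, 2693–2710.

[13] M. Grasmair, H. Li, A. Munk, Variational multiscale nonparametric regression: smooth functions, Ann. Inst. H. Poincaré Probab. Statist. 54, 2018, 1058–1097.

[14] C.W. Groetsch, The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind, Pitman, 1984.

[15] D. Noll, Rates of convergence for best entropy estimates, Statistics & Decisions 13, 1995, 141–165.

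[16] R. Rannacher, R. Scott, Some optimal error estimates for piecewise linear finite element approximations, Math. Comp. 38, 1982, 437–445.

[17] W. Rudin, Some theorems on Fourier coefficients, Proc. Amer. Math. Soc. 10, 1959, 855–859.

[18] M.B. Woodroofe, J.W. Van Ness, The maximum deviation of sample spectral densities, Ann. Math. Statist. 38, 1967, 1558–1569.

[19] A. Zygmund, Trigonometric Series, 2nd ed., Cambridge University Press, 1959.
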